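\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\mR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\Wq}{\mathcal W_{\rm qs}}
\newcommand{\Wd}{\mathcal W_{\rm diss}}
\newcommand{\Id}{\mathrm{Id}}

\title{Exact maximal power of overdamped engines with bounded\\
Fisher information in the many-body limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an overdamped engine with $n$ degrees of freedom, steered by an
arbitrary potential and coupled to a bath of bounded periodic temperature. The
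Fisher information per degree of freedom is required to stay below a given
level. The known bound on the power of such an engine is tight only in the limit
of vanishing period. We determine the maximal power per degree of freedom as
$n\to\infty$, for every period and every temperature profile, as the value of an
explicit concave maximization over one function of time. For each finite $n$
this value is an upper bound, and it is achievable within a universal factor.
The bound comes from a contraction of Wasserstein space onto one-dimensional
``scale profiles'', and it is approached by hierarchical Gaussian mixtures.
Gaussian states are optimal when the temperature rises only through one jump per
cycle, but for suitable smooth profiles they lose an arbitrarily large factor.
For every non-constant profile, the efficiency at maximal power, measured against
the quasi-static work, is at least $\frac12$.
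\end{abstract}

\section{Introduction}\label{sec:intro}

Carnot's theory gives the work that a heat engine can deliver when time is
unlimited. For a cycle of finite duration one must also know how much of that
work is dissipated. Stochastic energetics \cite{Sekimoto} provides models in which
this question is precise. For overdamped Langevin dynamics the dissipation is the
kinetic action of the ensemble in the Wasserstein metric \cite{Aurell}, so that
maximizing power becomes a problem about closed curves of probability densities.

Explicit solutions have relied on restricting the potential or the regime.
Schmiedl and Seifert \cite{SS} solved the two-temperature cycle of a harmonic trap
with given end states, and harmonic traps of bounded stiffness are treated in
\cite{Ye}. General periodic temperatures have been handled in linear response
\cite{BSS} and at low friction \cite{Mov}. Fu, Movilla Miangolarra, Taghvaei, Chen
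and Georgiou \cite{Fu22}, extending the two-temperature analysis of \cite{Fu21},
admitted arbitrary potentials and arbitrary profiles $T(t)$. They showed that the
power is unbounded without a constraint, and that a bound $I_{\max}$ on the Fisher
information of the states gives
\begin{equation}\label{eq:old}
\cP\le \frac{k_B^2I_{\max}}{4\gamma}\,\mathrm{Var}(T).
\end{equation}
Here $\gamma$ is the friction coefficient and the variance is taken over a period.
A harmonic protocol approaches \eqref{eq:old}, with efficiency $\frac12$, as the
period $t_f$ tends to zero. In that limit the work per cycle vanishes. At a given
period, \eqref{eq:old} does not tell us the maximal power, the states that deliver
it, or their efficiency.

Our purpose is to answer these questions. Let $\cP_n^\star$ be the maximal power
with $n$ degrees of freedom and $I_{\max}=nJ$, where the potential may couple the
coordinates in any way. The main result is that, for every bounded periodic $T$,
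\begin{equation}\label{eq:pstar}
\lim_{n\to\infty}\frac{\cP_n^\star}{n}=\sup_n\frac{\cP_n^\star}{n}
=p^\star:=\frac1{t_f}\max_{m>0}\left\{k_B\int_0^{t_f}T\,\frac{\dot m}{m}\,dt
-\frac{\gamma}{J}\int_0^\infty\frac{2\,da}{a^3}\int_0^{t_f}\dot y_a^2\,dt\right\}.
\end{equation}
The maximum is over periodic functions $m(t)$, and $y_a$ is obtained from $m$ by
replacing each excursion above the level $a$ with its least concave majorant. For
every finite $n$ we show that $c\,np^\star\le\cP_n^\star\le np^\star$, with a
universal $c>0$. We then compare the optimum with Gaussian protocols and bound its
efficiency.

The upper bound rests on an inequality that appears to be new. To each density of
finite second moment and Fisher information we associate a nondecreasing function
on $(0,1)$, and we prove that this map is a contraction from $W_2/\sqrt n$ to
$L^2(0,1)$. The inputs are Costa's concavity of entropy power \cite{Costa} and the
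dimensional inequalities of Erbar, Kuwada and Sturm \cite{EKS}. The closest earlier
results are the contraction estimates for two heat flows at equal times
\cite{BGG,BGGK} and at different times \cite{BGL,Kuwada,EKS}. We borrow the use of
two times, and synchronize the flows so that their entropy powers have equal
slopes. The states that attain the bound are Gaussian superposition codes, which
are related to Derrida's generalized random energy model \cite{Derrida}. The
entropy of such codes in Gaussian noise is known \cite{MGS,BS}. What we add is that
they can be moved with the least possible dissipation.

Section~\ref{sec:back} sets up the problem and lists the facts that we quote.
Section~\ref{sec:cycle} finds the least dissipation compatible with a prescribed
history of the entropy. Section~\ref{sec:power} contains the results on power and
efficiency, and Section~\ref{sec:concl} discusses what remains open. The estimates
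in fixed dimension are proved in the appendix.

\section{Background on energetics and entropy power}\label{sec:back}

\subsection{The engine}

The position $X_t\in\mR^n$ obeys
\[
\gamma\,dX_t=-\nabla_xU(t,X_t)\,dt+\sqrt{2\gamma k_BT(t)}\,dB_t,
\]
where $U$ is the control and $T$ is positive, bounded, measurable and
$t_f$-periodic. Profiles that agree almost everywhere are identified. The density
of $X_t$ satisfies $\partial_t\rho+\nabla\cdot(\rho v)=0$, with
$\gamma v=-\nabla U-k_BT\nabla\log\rho$. Conversely, a curve of positive densities
with velocity $v=\nabla\phi$ is generated by $U=-\gamma\phi-k_BT\log\rho$. As in
\cite{Fu22}, we therefore optimize over curves.

Write $\oint$ for the integral over one period, $H^1$ for the periodic functions
with square-integrable derivative, and
\[
h(\rho)=-\int\rho\log\rho\,dx,\qquad I(\rho)=4\int\|\nabla\sqrt\rho\|^2dx
\]
for the entropy and the Fisher information. A \emph{cycle} is a periodic curve
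$\rho_t$ of densities with finite second moment, absolutely continuous in the
Wasserstein metric $W_2$, with finite action $\cA=\oint|\dot\rho_t|^2dt$. Here
$|\dot\rho_t|$ is the metric speed, which is the least $L^2(\rho_t)$ norm of a
velocity field for the curve \cite{AGS}. A cycle is \emph{admissible} if
\begin{equation}\label{eq:constraint}
I(\rho_t)\le nJ\quad\text{for all }t.
\end{equation}
Its quasi-static work, dissipation, power and efficiency are \cite{Fu22}
\[
\Wq=k_B\oint T\,\frac{d}{dt}h(\rho_t)\,dt,\qquad \Wd=\gamma\cA,\qquad
\cP=\frac{\Wq-\Wd}{t_f},\qquad \eta=1-\frac{\Wd}{\Wq}.
\]
We let $\cP_n^\star$ be the supremum of $\cP$ over admissible cycles. Independent
copies of a cycle show that $\cP_n^\star\ge n\cP_1^\star$.

Dilating space by $\lambda$ multiplies $\cA$ by $\lambda^2$, divides $I$ by
$\lambda^2$ and preserves $\Wq$. In the proofs we therefore take $J=1$ and replace
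$\gamma$ by $\kappa=\gamma/J$. We also take $k_B=1$ there.

\subsection{Entropy along the heat flow}

Let $\rho,\nu$ have finite second moment and finite Fisher information. Put
\[
\rho^s=\rho*\cN(0,s\,\Id),\qquad m(\rho)=\frac{e^{h(\rho)/n}}{\sqrt{2\pi e}},\qquad
N_\rho(s)=m(\rho^s)^2 .
\]
We call $m(\rho)$ the \emph{entropy radius}. It equals $\sigma$ for
$\cN(0,\sigma^2\Id)$. We use the following known facts.

\begin{enumerate}
\item[(F1)] The entropy power $N_\rho$ is continuous and concave on $[0,\infty)$
\cite{Costa}. For $s>0$ one has $N_\rho'(s)=N_\rho(s)I(\rho^s)/n$, and
$m(\rho)^2I(\rho)\ge n$ \cite{Stam}. The function $I(\rho^s)$ is nonincreasing and
at most $n/s$. Also $m(\rho)^2\le\frac1n\int\|x\|^2\rho\,dx$.

\item[(F2)] The curve $s\mapsto\rho^s$ is Lipschitz in $W_2$, and for almost every
$s$ \cite[Theorem 2]{EKS},
\[
\frac{d}{ds}\,\frac{W_2(\rho^s,\nu)^2}{n}\le 1-\frac{m(\nu)}{m(\rho^s)}.
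\]

\item[(F3)] The dimensional HWI inequality holds \cite[Section 3.4]{EKS}:
\[
\frac{m(\nu)}{m(\rho)}\le1+\frac1n\,W_2(\rho,\nu)\sqrt{I(\rho)}.
\]

\item[(F4)] The dimensional contraction of \cite{BGG}, see also
\cite[Theorem 1]{BGGK}, gives
\[
\int_0^\infty\big(\log m(\rho^s)-\log m(\nu^s)\big)^2ds\le\frac1nW_2(\rho,\nu)^2.
\]
\end{enumerate}
The heat flow in \cite{EKS,BGG,BGGK} is parametrized by $s/2$.

By (F3), along an admissible cycle $u(t)=\log m(\rho_t)$ belongs to $H^1$, with
\begin{equation}\label{eq:H1}
\oint\dot u^2dt\le J\cA/n.
\end{equation}
Thus $\Wq$ is well defined. Weak compactness in $H^1$ gives a further fact.
\begin{enumerate}
\item[(F5)] Suppose that $\cA/n$ is bounded along a sequence of admissible cycles,
and that $\log m(\rho_t)$ converges pointwise to $u(t)$ after subtraction of
constants. Then $\Wq/n\to k_B\oint T\dot u\,dt$.
\end{enumerate}

\section{Cyclic operation: entropy and least dissipation}\label{sec:cycle}

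The quasi-static work depends on a cycle only through $m(\rho_t)$. We therefore ask
for the least action with which a given entropy radius can be produced.

\subsection{The scale profile of a state}

For $0\le z<1$, let
\[
s_\rho(z)=\inf\{s>0:\ zN_\rho'(s)\le1\},\qquad y_\rho(z)=m\big(\rho^{s_\rho(z)}\big).
\]
By (F1), $N_\rho(s)\le s+\mathrm{const}$, so $s_\rho(z)$ is finite. It is
nondecreasing in $z$, and it maximizes the concave function $zN_\rho(s)-s$ over
$s\ge0$. We call $y_\rho$ the \emph{scale profile} of $\rho$. An isotropic Gaussian
has a constant profile. Since $N_\rho'\le m(\rho)^2I(\rho)/n$,
\begin{equation}\label{eq:plateau}
y_\rho(z)\ge m(\rho),\quad\text{with equality if }\ z\,m(\rho)^2I(\rho)\le n .
\end{equation}
So the entropy fixes the bottom of the profile, and a bound on the Fisher
information forces a plateau there.

\begin{theorem}\label{thm:contraction}
If $\rho,\nu$ are densities on $\mR^n$ with finite second moment and finite Fisher
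information, then
\begin{equation}\label{eq:contraction}
\int_0^1\big(y_\rho(z)-y_\nu(z)\big)^2dz\le\frac1n\,W_2(\rho,\nu)^2 .
\end{equation}
\end{theorem}

\begin{proof}
Fix $\bar z\in(0,1)$. Fill the jumps in the graph of
$z\mapsto(s_\rho(z),s_\nu(z))$, $0\le z\le\bar z$, with straight segments. This
gives a monotone curve starting at the origin. Parametrize it as
$(z,s,\tilde s)(\xi)$, $0\le\xi\le1$, with Lipschitz nondecreasing coordinates.
Limits of maximizers are maximizers, and the maximizers of a concave function form
an interval. Hence, all along the curve, $s$ maximizes $zN_\rho(s)-s$ and $\tilde s$
maximizes $zN_\nu(\tilde s)-\tilde s$. The functions
\[
r=m(\rho^s),\qquad \tilde r=m(\nu^{\tilde s}),\qquad
D=\tfrac1nW_2(\rho^s,\nu^{\tilde s})^2
\]
are Lipschitz in $\xi$. Where $s>0$ we have $zN_\rho'(s)=1$, and so
$s_\xi=2zr\,r_\xi$ almost everywhere. On the initial interval where $s=0$, both
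sides of this identity vanish. In the same way
$\tilde s_\xi=2z\tilde r\,\tilde r_\xi$.

To bound a forward increment of $D$, integrate (F2) first in $s$ with $\tilde s$
fixed, and then in $\tilde s$ with $s$ fixed. The right side of (F2) is continuous
in both variables. Therefore, for almost every $\xi$,
\[
D_\xi\le\Big(1-\frac{\tilde r}{r}\Big)s_\xi+\Big(1-\frac r{\tilde r}\Big)\tilde s_\xi
=z\,\frac{d}{d\xi}(r-\tilde r)^2 .
\]
The filled jumps do not contribute to an integral in $z$, so integration by parts
gives
\begin{equation}\label{eq:byparts}
\int_0^{\bar z}(y_\rho-y_\nu)^2dz\le D(0)-\Big[D(1)-\bar z\big(r(1)-\tilde r(1)\big)^2\Big].
\end{equation}

It remains to see that the bracket is nonnegative. Take $\xi=1$ and assume, by
symmetry, that $r\le\tilde r$. For $\varepsilon>0$, maximality and concavity give
$N_\rho'(s+\varepsilon)\le1/\bar z$. By (F3) and (F1),
\[
\tilde r-m(\rho^{s+\varepsilon})\le\sqrt{N_\rho'(s+\varepsilon)/n}\;
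W_2(\rho^{s+\varepsilon},\nu^{\tilde s}).
\]
As $\varepsilon\to0$ we obtain $\tilde r-r\le\sqrt{D(1)/\bar z}$, as required. Now
let $\bar z\to1$ in \eqref{eq:byparts}.
\end{proof}

\begin{remark}
Taking $\nu$ to be an isotropic Gaussian shows that $y_\rho\in L^2(0,1)$. If the
integral in \eqref{eq:contraction} is restricted to the plateau in
\eqref{eq:plateau}, one recovers (F3). The rest of the profile records structure on
larger scales, which also has to be moved during a cycle. $\Box$
\end{remark}

\subsection{Dissipation over a cycle}

For positive $m\in H^1$ and $0<a\le\infty$, define
\begin{align}
E_a(m)&=\min\Big\{\oint\dot y^2dt:\ y\in H^1,\ y\ge m,\ y=m\text{ on }\{m<a\}\Big\},
\label{eq:Ea}\\
\cD(m)&=\int_0^\infty E_a(m)\,\frac{2\,da}{a^3}=\int_0^\infty E_{1/\sqrt z}(m)\,dz .
\label{eq:D}
\end{align}
Problem \eqref{eq:Ea} is a one-dimensional obstacle problem. For $a\le\min m$ it is
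solved by the constant $y_a=\max m$. For $a>\min m$, its solution $y_a$ is the least
concave majorant of $m$ on each maximal interval where $m\ge a$, and equals $m$
elsewhere. The value $E_a(m)$ is nondecreasing in $a$ and at most
$\oint\dot m^2dt$. Moreover $\cD(\lambda m)=\cD(m)$ for $\lambda>0$. Separating the
times at which $m<a$ gives
\begin{equation}\label{eq:split}
\cD(m)=\oint\frac{\dot m^2}{m^2}\,dt+\int_0^\infty\frac{2\,da}{a^3}\int_{\{m\ge a\}}\dot y_a^2\,dt .
\end{equation}

\begin{proposition}\label{prop:lower}
In every dimension, an admissible cycle with entropy radius $m(t)=m(\rho_t)$
satisfies $\cA\ge n\cD(m)/J$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:contraction}, $t\mapsto y_{\rho_t}$ is an absolutely continuous
curve in $L^2(0,1)$ with speed at most $|\dot\rho_t|/\sqrt n$. It therefore has a
representative $y(t,z)$ with $y(\cdot,z)\in H^1$ for almost every $z$, and
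\[
\int_0^1\oint(\partial_ty)^2\,dt\,dz\le\cA/n .
\]
By \eqref{eq:constraint} and \eqref{eq:plateau}, for almost every $z$ we have
$y(\cdot,z)\ge m$, with equality on the open set $\{m<1/\sqrt z\}$. These relations
hold for almost every $t$ by Fubini's theorem, and then for all $t$ by continuity.
Hence $\cA/n\ge\int_0^1E_{1/\sqrt z}(m)\,dz$. Finally $m\ge1$ by (F1), so the range
$z>1$ contributes nothing to \eqref{eq:D}.
\end{proof}

\subsection{Hierarchical states}\label{sec:tree}

We now build states that attain this bound as $n\to\infty$. They consist of Gaussian
wells grouped into clusters, which are grouped into larger clusters, and so on.

Fix $0=z_0<z_1<\dots<z_K=1$, and let $M_j=\lceil(z_j/z_{j-1})^{n/2}\rceil$ for
$2\le j\le K$. A \emph{leaf} is a sequence $(i_K,\dots,i_2)$ with $1\le i_j\le M_j$.
A \emph{codebook} assigns a vector $c(i_K,\dots,i_j)\in\mR^n$ to every initial
segment of a leaf. Given a codebook, draw a leaf uniformly and put
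$C_j=c(i_K,\dots,i_j)$ for $j\ge2$. Let $C_1$ be an independent standard Gaussian
vector. For $x\in(0,\infty)^K$, let $\rho_x$ be the density of
$X=\sum_jx_jC_j$, and put
\[
q_j=x_1^2+\dots+x_j^2 .
\]
Thus $\rho_x$ is a finite mixture of Gaussians with covariance $x_1^2\Id$. The
entropy formula below is a version of those in \cite{MGS,BS}. We prove it because
we need one codebook that serves for all $x$.

\begin{lemma}\label{lem:tree}
There are codebooks, one for each $n$, and numbers $\delta_n\to0$, such that
\[
W_2(\rho_x,\rho_{x'})^2\le(1+\delta_n)\,n\,\|x-x'\|^2\quad\text{for all }x,x',
\]
and such that $m(\rho_x)^2\to\min_j q_j/z_j$ locally uniformly on $(0,\infty)^K$.
\end{lemma}

\begin{proof}
Let the codebook $\mathcal C$ consist of independent standard Gaussian vectors.
Without conditioning on $\mathcal C$, the vectors $C_1,\dots,C_K$ are independent
standard Gaussians. By Jensen's inequality, the matrix
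$\Gamma_{jl}=\frac1n\E[\langle C_j,C_l\rangle\mid\mathcal C]$ satisfies
$\E|\Gamma_{jl}-\Id_{jl}|^2\le2/n$. Using the same $C_j$ for $x$ and $x'$ gives
$W_2(\rho_x,\rho_{x'})^2\le n\|\Gamma\|\,\|x-x'\|^2$.

Fix $x$, and put
\[
X_j=\sum_{l\le j}x_lC_l,\qquad B_j=M_{j+1}\cdots M_K,\qquad
h_j=\log B_j+\frac n2\log(2\pi e\,q_j),
\]
with $B_K=1$. Then $h_j/n\to\frac12\log(2\pi e\,q_j/z_j)$. Given $\mathcal C$, the
vector $X-X_j$ takes at most $B_j$ values, and $X_j$ has second moment at most
$n\|\Gamma\|q_j$. Conditioning on $X-X_j$ therefore gives
\begin{equation}\label{eq:hup}
h(\rho_x)\le\min_jh_j+\frac n2\log\|\Gamma\| .
\end{equation}

For the opposite bound, let $\varphi_q$ be the density of $\cN(0,q\,\Id)$. The
number $\rho_x(X)$ is the average of $\varphi_{q_1}(X-\mu)$ over the centers $\mu$
of the $B_1$ leaves. Let $\mathcal G$ be generated by the drawn leaf and by
$C_1,\dots,C_K$. The drawn leaf contributes the term $\varphi_{q_1}(X_1)$. For
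$j\ge2$, at most $B_1/B_j$ leaves agree with it in $i_K,\dots,i_{j+1}$ and differ
from it in $i_j$. For such a leaf, $X-\mu$ is $X_j$ minus an
$\cN(0,(q_j-q_1)\Id)$ vector independent of $\mathcal G$. Its term thus has
conditional mean $\varphi_{q_j}(X_j)$. Consequently
\[
\E[\rho_x(X)\mid\mathcal G]\le\sum_{j=1}^K\frac{\varphi_{q_j}(X_j)}{B_j}
=\sum_{j=1}^K\exp\Big(-h_j+\frac{n-\|X_j\|^2/q_j}{2}\Big).
\]
Each $\|X_j\|^2/q_j$ has mean $n$ and variance $2n$. Jensen's inequality gives
\begin{equation}\label{eq:hlow}
\E\,h(\rho_x)=-\E\log\rho_x(X)\ge\min_jh_j-\log K-K\sqrt{n/2}.
\end{equation}

The gap in \eqref{eq:hup} is nonnegative, and by \eqref{eq:hlow} its expectation is
$o(n)$. Hence $m(\rho_x)^2\to\min_jq_j/z_j$ in probability. By a diagonal argument
we can select codebooks for which $\Gamma\to\Id$ and this convergence holds at every
rational $x$. Since $I(\rho_x)\le n/x_1^2$, (F3) shows that the functions
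$x\mapsto\log m(\rho_x)$ are locally Lipschitz, uniformly in $n$. The convergence is
therefore locally uniform.
\end{proof}

\begin{proposition}\label{prop:attain}
Let $m\in H^1$ be positive and normalized by $\min m=J^{-1/2}$. There are admissible
cycles $\rho^{(n)}$ on $\mR^n$, consisting of finite Gaussian mixtures, such that
$m(\rho^{(n)}_t)\to m(t)$ uniformly and $\limsup_n\cA/n\le\cD(m)/J$.
\end{proposition}

\begin{proof}
Fix $\varepsilon>0$. Given a partition $(z_j)$, let $Y_j$ solve \eqref{eq:Ea} at the
level $a=1/\sqrt{z_{j-1}}$. In particular $Y_1=m$. Put
\[
x_j(t)=\sqrt{z_j-z_{j-1}}\;Y_j(t).
\]
Then $\oint\|\dot x\|^2dt$ is a Riemann sum of the bounded monotone function
$E_{1/\sqrt z}(m)$ on $[0,1]$. Choose the partition so that this sum is at most
$\cD(m)+\varepsilon$. With the codebooks of Lemma~\ref{lem:tree}, consider the
smoothed cycle $(\rho_{x(t)})^\varepsilon$. Convolution does not increase $W_2$, so
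its action is at most $(1+\delta_n)n(\cD(m)+\varepsilon)$.

Fix $t$. Since every $Y_l\ge m$, we have $q_l\ge z_lm^2$ for all $l$. Let $j$ be the
index with $z_{j-1}<m^{-2}\le z_j$. For $l\le j$ we have $m<1/\sqrt{z_{l-1}}$, so
$Y_l=m$. Thus $q_j=z_jm^2$. Together with $1/z_j\le m^2$, this gives
\[
\min_l\frac{q_l}{z_l}=m^2,\qquad
m^2\le\min_l\frac{q_l+\varepsilon}{z_l}\le(1+\varepsilon)\,m^2 .
\]
Smoothing $\rho_x$ amounts to adding $\varepsilon$ to $x_1^2$. By
Lemma~\ref{lem:tree}, the two minima are therefore the limits of
$N_{\rho_{x(t)}}(0)$ and $N_{\rho_{x(t)}}(\varepsilon)$, uniformly in $t$. By (F1),
\[
\frac\varepsilon n\,I\big((\rho_{x(t)})^\varepsilon\big)
\le\log\frac{N_{\rho_{x(t)}}(\varepsilon)}{N_{\rho_{x(t)}}(0)}
\le\log(1+\varepsilon)+o(1).
\]
As $\log(1+\varepsilon)<\varepsilon$, the smoothed cycle is admissible for all large
$n$. Its entropy radius lies between $m-o(1)$ and $\sqrt{1+\varepsilon}\,m+o(1)$. To
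finish, let $\varepsilon\to0$ slowly enough as $n\to\infty$.
\end{proof}

\section{Maximal power at a given period}\label{sec:power}

\subsection{The many-body limit}

In the notation of \eqref{eq:D}, the quantity defined in \eqref{eq:pstar} is
\begin{equation}\label{eq:scalar}
p^\star=\frac1{t_f}\max_{0<m\in H^1}\Big\{k_B\oint T\,\frac{\dot m}m\,dt-\frac\gamma J\,\cD(m)\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
For every bounded periodic temperature profile,
\[
\cP_n^\star\le n\,p^\star\quad\text{for all }n,\qquad\text{and}\qquad
\lim_{n\to\infty}\cP_n^\star/n=p^\star .
\]
The maximum in \eqref{eq:scalar} is attained, and its objective is concave in $\log m$.
\end{theorem}

\begin{proof}
First read \eqref{eq:scalar} as a supremum. Proposition~\ref{prop:lower} gives
$\cP_n^\star\le np^\star$. The objective is unchanged when $m$ is multiplied by a
constant. Hence Proposition~\ref{prop:attain} and (F5) give
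$\liminf_n\cP_n^\star/n\ge p^\star$.

Next, let $m_k\to m>0$ uniformly, with $m_k$ bounded in $H^1$. For fixed $a$, the
solutions of \eqref{eq:Ea} for $m_k$ are bounded in $H^1$. Every uniform limit point
of them is a competitor for $E_a(m)$, since $m(t)<a$ implies $m_k(t)<a$ for large
$k$. So $E_a(m)\le\liminf E_a(m_k)$, and Fatou's lemma gives
\begin{equation}\label{eq:lsc}
\cD(m)\le\liminf_k\cD(m_k).
\end{equation}
By \eqref{eq:split}, a maximizing sequence with $\min m_k=1$ has $\log m_k$ bounded
in $H^1$. A subsequence converges uniformly and weakly, and by \eqref{eq:lsc} its
limit is a maximizer.

Finally, take the cycles of Proposition~\ref{prop:attain} for two functions
$m_1,m_2$. Their product is admissible on $\mR^{2n}$, and its entropy radius tends to
$\sqrt{m_1m_2}$. Proposition~\ref{prop:lower}, \eqref{eq:H1} and \eqref{eq:lsc} give
$2\cD(\sqrt{m_1m_2})\le\cD(m_1)+\cD(m_2)$. With \eqref{eq:lsc}, this shows that $\cD$
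is convex in $\log m$.
\end{proof}

\begin{remark}
Dropping the second term of \eqref{eq:split} and completing the square gives
\eqref{eq:old}. That term is positive whenever $m$ is not constant. Since the maximum
in \eqref{eq:scalar} is attained, $np^\star$ is strictly smaller than the right side
of \eqref{eq:old} for every non-constant $T$ and every period. $\Box$
\end{remark}

\subsection{A fixed number of degrees of freedom}

High dimension is needed for the exact constant in Proposition~\ref{prop:attain}.
The correct order of magnitude is already reached on the line. To state this, put
\[
G(r)=\sup\Big\{\oint\big(k_BT\dot b-r\dot b^2\big)dt:\ b\in H^1,\ 0\le b\le1\Big\},
\qquad \Sigma=\sum_{k\ge0}G\big(256^k\gamma/J\big).
\]
Each term of $\Sigma$ is the best work of a device that stores at most one unit of
entropy. There is one device for each length scale, and its friction grows with the
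scale.

\begin{theorem}\label{thm:finite}
For every bounded periodic temperature profile and every $n\ge1$,
\[
\frac{\Sigma}{1152\,t_f}\le\frac{\cP_n^\star}{n}\le p^\star\le\frac{516\,\Sigma}{t_f}.
\]
\end{theorem}

The proof is in the appendix. We have made no attempt to optimize the constants.

\begin{remark}
Let $T(t)=\Theta(t/t_f)$, where $\Theta$ is fixed, non-constant and of bounded
variation. Then $G(r)=G_1(r/t_f)$, where $G_1$ is positive, nonincreasing, bounded
and $O(1/r)$. So $\cP_n^\star/n$ is of order $(\log t_f)/t_f$ as $t_f\to\infty$,
uniformly in $n$. The bound \eqref{eq:old} does not decay at all. $\Box$
\end{remark}

\subsection{Gaussian states}

Quadratic potentials produce cycles of Gaussian states. Whether these are optimal
depends on how the bath is heated.

\begin{proposition}\label{prop:gauss}
Let $p_G$ be the maximal power per degree of freedom among admissible cycles of the
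form $\cN(0,\sigma(t)^2\Id)$. It does not depend on $n$.
\begin{enumerate}
\item[(i)] If $T$ is nonincreasing on $(0,t_f)$, then $\cP_n^\star=np^\star=np_G$ for
every $n$.
\item[(ii)] If $T$ is continuous on $\mR$ and non-constant, then $p_G<p^\star$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $t_fp_G=\sup_{\sigma\ge1}\oint(T\dot\sigma/\sigma-\kappa\dot\sigma^2)\,dt$. By
scaling we may require $\min\sigma=1$, and weak compactness then gives a maximizer.

(i) Given an admissible cycle, put $\sigma(t)=1+W_2(\rho_0,\rho_t)/\sqrt n$. The
corresponding Gaussian cycle is admissible, and its action $n\oint\dot\sigma^2dt$ is
at most $\cA$. By (F3), $u=\log(m(\rho_t)/m(\rho_0))$ satisfies $u\le\log\sigma$. Both
functions vanish at $0$ and $t_f$. Since $-dT$ is a nonnegative measure on $(0,t_f)$,
\[
\oint T\dot u\,dt=\int_{(0,t_f)}u\,(-dT)\le\int_{(0,t_f)}\log\sigma\,(-dT)
=\oint T\,\frac{\dot\sigma}{\sigma}\,dt .
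\]
Hence $\cP_n^\star=np_G$ for all $n$, and $p_G=p^\star$ by Theorem~\ref{thm:main}.

(ii) Let $\sigma$ be a maximizer with $\min\sigma=1$. It is not constant, because
small oscillations give $p_G>0$. Suppose that $p_G=p^\star$. Then
$\cD(\sigma)\ge\oint\dot\sigma^2dt$, which forces $E_a(\sigma)=\oint\dot\sigma^2dt$ for
all $a>1$. So $\sigma$ itself solves \eqref{eq:Ea} for these $a$, and it is concave on
each component of $\{\sigma>1\}$. At the left end $t_0$ of a component we get
$\sigma(t_0)=1$ and $\sigma(t_0+\delta)\ge1+c\delta$, for some $c>0$ and all small
$\delta>0$. Optimality in the direction $\psi=(\delta-|t-t_0|)_+$ gives
\[
\oint\big(T-T(t_0)\big)\frac d{dt}\frac\psi\sigma\,dt\le2\kappa\oint\dot\sigma\dot\psi\,dt
=2\kappa\big[2-\sigma(t_0-\delta)-\sigma(t_0+\delta)\big]\le-2\kappa c\delta .
\]
The total variation of $\psi/\sigma$ is $O(\delta)$ and $T$ is continuous, so the left
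side is $o(\delta)$. This is a contradiction.
\end{proof}

\begin{remark}[Carnot-like cycle]\label{rem:carnot}
Let the temperature be $T_h$ for a time $t_h$ and then $T_c<T_h$ for a time
$t_c=t_f-t_h$. The proof of (i) reduces the problem to a standard deviation that starts
at $J^{-1/2}$ and is affine on each isotherm, as in \cite{SS}. Write its value at $t_h$
as $(1+\zeta)J^{-1/2}$. The best $\zeta>0$ solves
\[
\zeta(1+\zeta)=\frac{k_B(T_h-T_c)\,J\,t_ht_c}{2\gamma\,t_f}.
\]
In every dimension, and over all potentials, the optimum is then
\[
\cP_n^\star=\frac{nk_B(T_h-T_c)}{t_f}\Big[\log(1+\zeta)-\frac{\zeta}{2(1+\zeta)}\Big],\qquad
\eta=1-\frac{\zeta}{2(1+\zeta)\log(1+\zeta)}.
\]
As the period varies, this efficiency takes every value in $(\frac12,1)$. $\Box$
\end{remark}

When the temperature varies on many time scales, no choice of Gaussian states comes
within a universal factor of the optimum.

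\begin{proposition}\label{prop:gap}
Use units with $k_B=\gamma=J=1$. Let $L\ge4$, $Q_j=2^{2^j}$, $t_f=2\pi Q_L$ and
\[
T(t)=\bar T+\sum_{j=1}^L2^{-j}Q_j\cos(t/Q_j),
\]
where $\bar T$ is any constant that makes $T$ positive. In every dimension, each
admissible cycle of Gaussian states, with arbitrary means and covariances, has
$\cP\le5n$. In contrast, $\cP_n^\star\ge c\,Ln$ with a universal $c>0$.
\end{proposition}

\begin{proof}
Let $\sigma_1^2\le\dots\le\sigma_n^2$ be the eigenvalues of the covariance. Then
$h=\sum\log\sigma_i+\mathrm{const}$ and $I=\sum\sigma_i^{-2}$. The formula for $W_2$
between Gaussians \cite{Gelbrich}, together with von Neumann's trace inequality, gives
$W_2^2\ge\sum(\sigma_i-\sigma_i')^2$ for any two such states. Hence
\[
t_f\cP\le\sum_i\oint\Big(T\frac{\dot\sigma_i}{\sigma_i}-\dot\sigma_i^2\Big)dt .
\]
Let $f_j(\sigma)$ equal $\log\sigma$ for $\sigma\le Q_j$, equal $\log(Q_j^2/\sigma)$ for
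$Q_j\le\sigma\le Q_j^2$, and vanish for larger $\sigma$. The function
$\log\sigma-f_j(\sigma)$ has Lipschitz constant $2/Q_j$. Integrating the part with $f_j$
by parts, we find
\[
\oint Q_j\cos(t/Q_j)\,\frac{\dot\sigma}{\sigma}\,dt\le\oint\big(2|\dot\sigma|+|f_j(\sigma)|\big)dt .
\]
If $\sigma<1$, then $\sum_j2^{-j}|f_j(\sigma)|\le\log(1/\sigma)\le\sigma^{-2}$. If
$\sigma\ge1$, then $0\le f_j\le\log\sigma$, and $f_j=0$ unless $2^{-j}\log\sigma<2\log2$.
In that case the sum is at most $4\log2<3$. Since $2|\dot\sigma|-\dot\sigma^2\le1$, we
conclude that $t_f\cP\le\sum_i\oint(4+\sigma_i^{-2})\,dt\le5nt_f$.

For the lower bound, take $1\le k\le2^{L-3}$ and let $j$ be the least index with
$2^j\ge8k$. Then $j\le L$, $2^j<16k$ and $256^k\le Q_j$. The choice
$b=\frac12(1+\sin(t/Q_j))$ gives
\[
\frac{G(256^k)}{t_f}\ge\frac{2^{-j}}4-\frac1{8Q_j}\ge\frac{2^{-j}}8\ge\frac1{128\,k}.
\]
Thus $\Sigma/t_f\ge(L-3)(\log2)/128$, and Theorem~\ref{thm:finite} applies.
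\end{proof}

\subsection{Efficiency at maximal power}

In \cite{Fu22} the value $\eta=\frac12$ is found in the limit of fast driving, and its
relation to the half-Carnot law of \cite{VdB} is left as a question. For this definition
of efficiency, $\frac12$ is a lower bound at every period. The parabola below is familiar
from linear response, and from low-dissipation engines in which the duration is optimized.
Here the duration is fixed, and we vary the fraction of the ensemble that takes part in the
cycle.

\begin{proposition}\label{prop:eff}
Fix $n$ and a non-constant profile $T$. Every admissible cycle with $\cP>0$ and
$\eta<\frac12$ satisfies
\[
\cP\le4\eta(1-\eta)\,\cP_n^\star .
\]
In particular, $\liminf\eta\ge\frac12$ along every sequence of admissible cycles with
$\cP\to\cP_n^\star$.
\end{proposition}

\begin{proof}
Put $\theta=\Wq/(2\Wd)\in(0,1)$. Let $\tilde\rho_t$ be the dilation of $\rho_t$ by
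$\sqrt\theta$, and consider $\theta\tilde\rho_t+(1-\theta)\cN(0,\sigma^2\Id)$. By convexity
of $I$ and of $W_2^2$, this cycle has Fisher information at most $n(1+\sigma^{-2})$ and
action at most $\theta^2\cA$. A further dilation by $\sqrt{1+\sigma^{-2}}$ makes it
admissible.

The entropy of the mixture is the average of the two entropies plus the mutual information
between a sample and the label of its component. As $\sigma\to\infty$ the components become
mutually singular, so this information tends to the entropy of the label, which does not
depend on $t$. By (F5),
\[
t_f\cP_n^\star\ge\theta\Wq-\theta^2\Wd=\frac{\Wq^2}{4\Wd}=\frac{t_f\cP}{4\eta(1-\eta)}.
\]
The last assertion follows because $0<\cP_n^\star<\infty$.
\end{proof}

By Remark~\ref{rem:carnot}, the constant $\frac12$ cannot be increased, and there is no
universal upper bound smaller than $1$.

\section{Conclusions}\label{sec:concl}

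Under a bound on the Fisher information, the least dissipation per degree of freedom that
is needed to produce a given history of the entropy is $\gamma\cD(m)/J$ in the many-body
limit. This determines the maximal power in that limit for every period and every bounded
temperature profile, and it determines the maximal power in each fixed dimension up to a
universal factor. The states that we construct store entropy on several length scales at
once. For some profiles this gives an arbitrarily large advantage over all Gaussian states.

Two questions remain. We have not found the exact value of $\cP_n^\star$ at fixed $n$,
except for the profiles of Proposition~\ref{prop:gauss}(i). Also, the mixtures of
Section~\ref{sec:tree} have exponentially many components, and they need potentials that
couple all coordinates. It would be of interest to know how much of $p^\star$ can be
reached with pair interactions.

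\section{Appendix}
\subsection*{Proof of Theorem~\ref{thm:finite}}

Put $\Lambda=256$. The middle inequality is part of Theorem~\ref{thm:main}.

\paragraph{The upper bound.}
Take an admissible cycle in any dimension, and let $u_s(t)=\log m(\rho_t^s)$. For $k\ge0$,
let $w_k(t)$ be the mean of $u_s(t)$ over $s\in[\Lambda^k,2\Lambda^k]$, and put
$w_{-1}=u_0$. By (F4) and Jensen's inequality,
$\sum_{k\ge0}\Lambda^k|w_k(t)-w_k(t')|^2\le W_2(\rho_t,\rho_{t'})^2/n$. Together with
\eqref{eq:H1}, this gives
\[
\sum_{k\ge0}\Lambda^k\oint\dot w_k^2\,dt\le\frac\cA n,\qquad
\oint\dot w_{-1}^2\,dt\le\frac\cA n .
\]
By (F1), $0\le\partial_su_s\le\frac12\min(1,1/s)$. Hence
$0\le w_k-w_{k-1}\le\frac12\log(2\Lambda)<4$ for $k\ge0$. The functions
$b_k=1-(w_k-w_{k-1})/4$ therefore take values in $[0,1]$, and
\[
16\sum_{k\ge0}\Lambda^k\oint\dot b_k^2\,dt\le(2\Lambda+4)\frac\cA n=516\,\frac\cA n .
\]
Since $\dot w_k\to0$ in $L^2$, we also have $\dot u_0=4\sum_k\dot b_k$ in $L^2$. It follows
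that
\[
\frac{t_f\cP}n\le4\sum_{k\ge0}\oint\Big(T\dot b_k-\frac{\kappa\Lambda^k}{129}\dot b_k^2\Big)dt
\le4\sum_{k\ge0}G\Big(\frac{\kappa\Lambda^k}{129}\Big).
\]
Replacing $b$ by $b/129$ in the definition of $G$ shows that $G(r/129)\le129\,G(r)$. So
$t_f\cP_n^\star/n\le516\,\Sigma$, and we let $n\to\infty$.

\paragraph{The lower bound.}
It is enough to treat $n=1$. Let $b_0,\dots,b_K\in H^1$ take values in $[0,1]$, and put
$\theta=1/1152$. We store the entropy $\theta b_k$ in a ripple of frequency
$\omega_k=\pi^{-k}$, using a Riesz product \cite[Chapter V]{Zygmund}. These frequencies are
rationally independent, and $\sum_{l>k}\omega_l<\omega_k/2$.

Let $\chi(\alpha)$ be the mean of $(1+\alpha\cos\vartheta)\log(1+\alpha\cos\vartheta)$ over
$\vartheta\in[0,2\pi]$. Then $\chi(0)=0$, and for $0\le\alpha<1$,
\[
\chi'(\alpha)=\frac{\alpha}{1+\sqrt{1-\alpha^2}}\in[\alpha/2,\alpha].
\]
Define $\alpha_k(t)>0$ by $\chi(\alpha_k)=\theta(2-b_k)$. The bounds on $\chi'$ give
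\[
2\theta\le\alpha_k^2\le8\theta<\tfrac14,\qquad \dot\alpha_k^2\le2\theta\,\dot b_k^2 .
\]
For a trigonometric polynomial without constant term, let $\partial^{-1}$ denote its
primitive without constant term. Set
\[
R(t,x)=\prod_{k=0}^K\big(1+\alpha_k(t)\cos\omega_kx\big),\qquad
\Psi=x+\partial^{-1}(R-1),\qquad \rho_t=R\;\varphi_{\sigma^2}(\Psi),
\]
where $\varphi_{\sigma^2}$ is the density of $\cN(0,\sigma^2)$ and $\sigma$ will tend to
infinity. Since $\partial_x\Psi=R>0$, the function $\rho_t$ is a probability density, under
which $\Psi$ has law $\cN(0,\sigma^2)$. It satisfies the continuity equation with
$v=-\partial_t\Psi/R$.

\emph{Action.} We have $\partial_t\Psi=\sum_k\dot\alpha_k\,\partial^{-1}(F_kR_k)$, where
\[
F_k=\cos(\omega_kx)\prod_{l<k}(1+\alpha_l\cos\omega_lx),\qquad
R_k=\prod_{l>k}(1+\alpha_l\cos\omega_lx).
\]
All frequencies of $F_k$ have modulus at least $\omega_k$, and the moduli of its Fourier
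coefficients sum to at most $(3/2)^k$. All frequencies of $R_k$ have modulus at most
$\omega_k/2$. A geometric series for the reciprocal of each sum of frequencies gives
\[
\partial^{-1}(F_kR_k)=\sum_{j\ge0}(-1)^j\,(\partial^{-j-1}F_k)\,(\partial^jR_k).
\]
Since $\alpha_l\le\frac12$, each factor $g=1+\alpha_l\cos\omega_lx$ satisfies
$|\partial^jg|\le\omega_l^jg$. The Leibniz rule then gives
$|\partial^jR_k|\le(\omega_k/2)^jR_k$. Also $R_k\le2^kR$. Therefore
\[
|\partial^{-1}(F_kR_k)|\le2\,(3/2)^k\,\omega_k^{-1}R_k\le2\cdot10^kR .
\]
By the Cauchy--Schwarz inequality,
\[
v^2\le8\sum_k200^k\dot\alpha_k^2\le16\,\theta\sum_k\Lambda^k\dot b_k^2 .
\]

\emph{Fisher information.} We have $\partial_x\log\rho_t=\partial_x\log R-R\Psi/\sigma^2$.
The first term is bounded by $2\sqrt{8\theta}\sum_k\omega_k<3\sqrt{8\theta}$. The second has
$L^2(\rho_t)$ norm at most $\|R\|_\infty/\sigma$. Hence $I(\rho_t)\le72\,\theta$ for all $t$
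once $\sigma$ is large.

\emph{Entropy.} We have
\[
h(\rho_t)=h(\varphi_{\sigma^2})-\int R\log R\;\varphi_{\sigma^2}(\Psi)\,dx .
\]
Since $\Psi-x$ is bounded, $\varphi_{\sigma^2}(\Psi)-\varphi_{\sigma^2}$ tends to zero in
$L^1(\mR)$. By the Kronecker--Weyl theorem, the integral therefore tends to the mean of
$R\log R$ over independent uniform phases. That mean is
$\sum_k\chi(\alpha_k)=\mathrm{const}-\theta\sum_kb_k$.

Now dilate the cycle by $\sqrt{72\,\theta}$. It becomes admissible. As $72\cdot16\,\theta=1$,
its action is at most $\theta\sum_k\Lambda^k\oint\dot b_k^2dt$. Letting $\sigma\to\infty$ and
using (F5), we obtain
\[
t_f\cP_1^\star\ge\theta\sum_{k=0}^K\oint\big(T\dot b_k-\kappa\Lambda^k\dot b_k^2\big)dt .
\]
Optimizing each $b_k$ and letting $K\to\infty$ gives $t_f\cP_1^\star\ge\Sigma/1152$. \qed

\end{document}
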